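# Approximation by a sum of independent random variables for sample sums and decomposable statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Decomposable statistics of a generalized allocation scheme are considered. One of them is the sum of a sample drawn without replacement from a population of independent random variables. Every such statistic is shown to be close, in the uniform metric, to a sum of independent random variables, with an error that depends on the scheme alone. No moment, negligibility or non-lattice condition is imposed on the statistic. For each log-concave scheme in which the error bound is small, it is proved to be exact up to an absolute constant. For simple random sampling the exact order is $(n(1-n/N))^{-1/3}$. A necessary and sufficient condition for convergence to an arbitrary limit law and a Lindeberg–Feller theorem follow.

## 1. Introduction

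Let $\xi_1,\dots,\xi_N$ be independent integer-valued random variables (r.v.s) and $\zeta=\xi_1+\dots+\xi_N$. Let $(\eta_1,\dots,\eta_N)$ have the conditional distribution of $(\xi_1,\dots,\xi_N)$ given $\zeta=n$. This is the generalized allocation scheme, see Kolchin (1986). A decomposable statistic (DS) is a sum

$$R_N=f_1(\eta_1)+\dots+f_N(\eta_N),$$

where the $f_m$ are real functions on the integers. They may be random, in which case they are independent of one another and of the $\xi_m$ and $\eta_m$. We compare $R_N$ with the *accompanying sum* of independent r.v.s

$$R_N(\gamma)=n\gamma+\sum_{m=1}^N\big(f_m(\xi_m)-\gamma\xi_m\big),\qquad \gamma\in\mathbb R. \tag{1.1}$$

If the $\xi_m$ are Bernoulli with parameter $p=n/N$ and $f_m(j)=jY_m$, then $R_N$ is the sum $S_{nN}$ of a simple random sample from a population of independent r.v.s $Y_1,\dots,Y_N$. Unequal Bernoulli parameters give rejective sampling. Poisson, binomial and negative binomial $\xi_m$ give the multinomial, hypergeometric and Pólya schemes. There the DS include the chi-square and likelihood ratio statistics and the occupancy counts.

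Most of the literature concerns the normal limit. For the sample sum see Erdős and Rényi (1959), Hájek (1960) and von Bahr (1972). Mohamed and Mirakhmedov (2013), whose paper is our starting point, treated $S_{nN}$ as a DS. They showed that a Lindeberg condition on the terms of (1.1), with $\gamma$ the regression coefficient, is sufficient for asymptotic normality. They also expressed Berry–Esseen and Edgeworth remainders through the Lyapunov ratios of these terms. A Berry–Esseen bound by the Lyapunov ratio alone, with the exact variance, is Corollary 1.4 of Chen and Fang (2015). For normal approximation of general DS see Morris (1975), Mirakhmedov et al (2014), Klein et al (2019) and Mirakhmedov (2026).

These results suggest that a DS always behaves like an accompanying sum, and this has been confirmed in several restricted forms. Hájek (1960, 1964) proved that sample sums are close to accompanying sums in mean square, relative to their standard deviation. Le Cam (1958), Holst (1981) and Kudlaev (1984) obtained infinitely divisible limits of normalized conditioned sums. Borisov and Jetpisbaev (2022) justified Poissonization for a class of multinomial DS. Diaconis and Freedman (1988) and Arratia and Tavaré (1994) treated functions of a small group of cells. Each of these theorems restricts the functions $f_m$. As far as we know, no bound valid for all $f_m$ has been available, even for simple random sampling with a fixed sampling fraction.

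The paper has three aims. First, we prove such a bound: for arbitrary $f_m$ there is a $\gamma$ for which the distribution functions of $R_N$ and $R_N(\gamma)$ differ by at most $C\varepsilon$ when $n=E\zeta$. Here $\varepsilon$ is an explicit Lindeberg-type characteristic of the $\xi_m$ (Theorem 3.1). Second, we show that $\varepsilon$ is the exact order of the worst-case error in each individual scheme (Theorem 3.2). Third, we reduce the limit problem for DS, with any normalization and any limit law, to the classical one for independent summands (Theorem 3.3). The coefficient $\gamma$ is constructed in Sec 2, the results are stated in Sec 3, and Sec 4 contains the proofs.

We write $\rho(U,V)=\sup_x|P\{U\le x\}-P\{V\le x\}|$ and $E[U;A]=EU I\{A\}$. The sign $\Rightarrow$ denotes weak convergence, and $\varphi_w$ is the $N(0,w)$ density. Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on the number $\alpha$ in (2.1).

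## 2. Procedure of finding the accompanying sum

Let $b_m^2=\operatorname{Var}\xi_m<\infty$ and $B^2=\sum b_m^2>0$. Set

$$X_m=\frac{\xi_m-E\xi_m}{B},\qquad X=\sum X_m,\qquad v_m=EX_m^2,\qquad z=\frac{n-E\zeta}{B}.$$

We assume that for some $\alpha\in(0,1]$ and all $m$

$$1-|Ee^{iu\xi_m}|^2\ge\alpha\min(1,b_m^2u^2)\quad(|u|\le\pi),\qquad \alpha\, b_m\max_jP\{\xi_m=j\}\le1. \tag{2.1}$$

Any one distribution with maximal span 1 and finite variance satisfies (2.1) with some $\alpha$. A distribution $(p_j)$ is *log-concave* if its support is an interval of integers and $p_j^2\ge p_{j-1}p_{j+1}$. All log-concave distributions satisfy (2.1) with one absolute $\alpha$, by Lemma 4.6. They include the Bernoulli, binomial and Poisson laws, and the negative binomial laws with shape parameter at least 1.

The characteristic of the scheme is

$$\varepsilon=\min\{e>0:\ \Lambda(e^{3/2})\le e\},\qquad\text{where }\ \Lambda(y)=\sum_{m=1}^NE[X_m^2;|X_m|>y]. \tag{2.2}$$

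The minimum exists because $\Lambda$ is non-increasing and right-continuous, with $\Lambda(0)=1$. In a sequence of schemes, $\varepsilon\to0$ is exactly the Lindeberg condition for $\zeta$. Put

$$\ell=\varepsilon^{3/2},\qquad k=\varepsilon^{-2},\qquad\text{so that }\ k\ell^2=\varepsilon .$$

Let $T_m=f_m(\xi_m)$. For small $\varepsilon$ the coefficient $\gamma$ is found in three steps.

*Step 1: the scale.* For $\beta>0$ let

$$g(\beta)=\inf_{\gamma_0,\mu_1,\dots,\mu_N}\ \sum_{m=1}^NE\min\{1,\beta^{-2}(T_m-\gamma_0X_m-\mu_m)^2\}. \tag{2.3}$$

The function $g$ is non-increasing and $\beta^2g(\beta)$ is non-decreasing, so $g$ is continuous. Also $g(\infty)=0$. Suppose that $g(0+)>k$; the other case will be handled by a passage to the limit. Fix $\beta$ with $g(\beta)=k$, and fix $\gamma_0,\mu_m$ such that

$$\sum E\min(1,\tilde T_m^2)\le2k,\qquad \tilde T_m=(T_m-\gamma_0X_m-\mu_m)/\beta. \tag{2.4}$$

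*Step 2: trimming.* Let $A_m=\{|\tilde T_m|\le1,\ |X_m|\le\ell\}$ and $r_m=P(A_m^c)$. By (2.2) and (2.4),

$$|X_m|\le\ell\ \text{ on }A_m,\qquad \sum r_m\le3k,\qquad \sum E[X_m^2;A_m^c]\le3\varepsilon. \tag{2.5}$$

Write $E_m$ for expectation given $A_m$; if $r_m=1$, all moments under $E_m$ are taken to be zero. Set

$$x_m=E_mX_m,\qquad U_m=X_m-x_m,\qquad w_m=E_mU_m^2,\qquad \bar w=\sum(1-r_m)w_m.$$

*Step 3: regression on the untrimmed values.* Put

$$\lambda=\frac1{\bar w}\sum(1-r_m)E_m\tilde T_mU_m,\qquad V_m=\tilde T_m-E_m\tilde T_m-\lambda U_m,\qquad \gamma=\frac{\gamma_0+\beta\lambda}{B}. \tag{2.6}$$

Lemma 4.1 shows that $\bar w>0$. Note that $\gamma$ does not depend on $n$.

The sum $W=\sum(\tilde T_m-\lambda X_m)$ is an increasing affine function of $R_N(\gamma)$. The law of $R_N$ is the law of $R_N(\gamma)$ given $\zeta=n$. Hence

$$\rho(R_N,R_N(\gamma))=\sup_x|P\{W\le x\mid\zeta=n\}-P\{W\le x\}|. \tag{2.7}$$

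Let $J$ be the random set of those $m$ for which $A_m$ fails. Let $\mathcal G$ be the $\sigma$-field generated by $J$ and the pairs $(\xi_m,T_m)$, $m\in J$. Given $\mathcal G$, the remaining pairs are independent, with laws $P(\cdot\mid A_m)$.

The r.v.s $D_m=E(X_m\mid\mathcal G)$ equal $x_m$ on $A_m$ and $X_m$ off $A_m$. They are independent and centred. Put $D=\sum D_m$, $\delta^2=ED^2$, $s_m^2=E_mV_m^2$, $\chi_m=E_mU_mV_m$ and

$$V=\sum_{m\notin J}V_m,\qquad w=\sum_{m\notin J}w_m,\qquad s^2=\sum_{m\notin J}s_m^2,\qquad \chi=\sum_{m\notin J}\chi_m.$$

Then $W-V$ is $\mathcal G$-measurable and $X=D+\sum_{m\notin J}U_m$. Introduce the characteristic functions (ch.f.s)

$$\psi_m(t,\tau)=E_me^{itV_m+i\tau U_m},\qquad \Psi(t,\tau)=\prod_{m\notin J}\psi_m(t,\tau).$$

Fourier inversion gives

$$B\,E\big(e^{itV}I\{\zeta=n\}\mid\mathcal G\big)=\frac1{2\pi}\int_{-\pi B}^{\pi B}e^{i\tau(D-z)}\Psi(t,\tau)\,d\tau. \tag{2.8}$$

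Its value at $t=0$ is denoted by $h=B\,P\{\zeta=n\mid\mathcal G\}$.

**Remark 2.1.** Formula (2.8) is the formula of Bartlett (1938) and Erdős and Rényi (1959), applied conditionally on $\mathcal G$. Separating the large values of the summands, and paying for smoothing with a concentration inequality, is the device of Kolmogorov (1956) and Le Cam (1965). The principle that cells carrying a small share of $B^2$ are hardly affected by conditioning is that of Diaconis and Freedman (1988). Here these cells form a random set, and the scale in (2.3) is chosen so that the concentration inequality holds for every slope at once. □

**Remark 2.2.** The ordinary regression coefficient cannot replace (2.6). For the population $1,0,\dots,0$ it equals $1/N$. The sample sum has an atom of mass at least $1/2$, whereas the atoms of $R_N(1/N)$ are $O(1/B)$. □

## 3. Main results

**Theorem 3.1.** Let (2.1) hold. For arbitrary $f_1,\dots,f_N$ there is a real $\gamma$ such that, for every $n$ with $P\{\zeta=n\}>0$,

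$$\rho(R_N,R_N(\gamma))\le Ce^{z^2/2}\big(\varepsilon+|z|\sqrt\varepsilon\big). \tag{3.1}$$

In particular, $\rho(R_N,R_N(\gamma))\le C\varepsilon$ if $n=E\zeta$. □

In the classical schemes the parameters of the $\xi_m$ are chosen so that $n=E\zeta$.

**Theorem 3.2.** Let (2.1) hold, let $n=E\zeta$, and let

$$\alpha E(\xi_m-E\xi_m)^4\le b_m^2(1+b_m^2),\qquad m=1,\dots,N. \tag{3.2}$$

If $\varepsilon\le c$, there are non-random integer-valued $f_1,\dots,f_N$ such that $\rho(R_N,R_N(\gamma))\ge c\varepsilon$ for every real $\gamma$. □

Denote the worst-case error of a scheme by

$$\Delta_N=\sup_{f_1,\dots,f_N}\ \inf_\gamma\ \rho(R_N,R_N(\gamma)).$$

**Corollary 3.1.** Let the $\xi_m$ be log-concave and $n=E\zeta$. Then, with absolute constants, $\Delta_N\le C\varepsilon$, and $\Delta_N\ge c\varepsilon$ whenever $\varepsilon\le c$. If $\kappa=(1+\max b_m)/B\le1/2$, then

$$\varepsilon\le C\big(\kappa\ln(1/\kappa)\big)^{2/3}. \tag{3.3}$$

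**Corollary 3.2.** Let $0<n<N$, $p=n/N$, $q=1-p$, and let the $\xi_m$ be Bernoulli with parameter $p$. For every population of independent r.v.s $Y_1,\dots,Y_N$ there is a $\gamma$ such that

$$\rho\Big(S_{nN},\ n\gamma+\sum_{m=1}^N(Y_m-\gamma)\xi_m\Big)\le C(nq)^{-1/3}.$$

If $nq\ge C$, there is a non-random population for which the left side is at least $c(nq)^{-1/3}$ for all $\gamma$. The constants are absolute. Both assertions hold for rejective sampling with parameters $p_m$, $\sum p_m=n$, with $\sum p_m(1-p_m)$ in place of $nq$. □

**Corollary 3.3.**

(a) In the multinomial scheme with cell probabilities $p_m$, we have $\Delta_N\le C(\kappa\ln(1/\kappa))^{2/3}$ whenever $\kappa=n^{-1/2}+\max p_m^{1/2}\le1/2$.

(b) For $n=N\to\infty$ particles in equiprobable cells, $\Delta_N\asymp N^{-1/3}(\ln N/\ln\ln N)^{2/3}$.

(c) In the Bose–Einstein scheme (identical geometric $\xi_m$) with $n=N\to\infty$, $\Delta_N\asymp N^{-1/3}(\ln N)^{2/3}$.

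(d) Let the $\xi_m$ have a fixed common law with maximal span 1 and finite variance, and let $n-E\zeta$ be bounded. Then $\Delta_N\to0$. If $E|\xi_1|^r<\infty$ for some $r>2$, then $N^{(r-2)/(3r-4)}\Delta_N$ is bounded. □

**Remark 3.1.** Take the equiprobable multinomial scheme, and let $f_m(j)$ be a sum of $j$ independent r.v.s with a law $F$. Then $R_N$ has law $F^{*n}$ and $R_N(\gamma)$ has a shifted compound Poisson law. For fixed $n$ and large $N$ we have $\varepsilon\le n^{-1/3}$. So Theorem 3.1 contains the bound $Cn^{-1/3}$ of Le Cam (1965) in Kolmogorov's uniform limit theorem. Ibragimov and Presman (1973) showed that this order is exact for accompanying laws. By Corollary 3.3, the exact order for DS varies with the scheme and may contain logarithms. □

**Remark 3.2.** For statistics with Lyapunov ratio of order $N^{-1/2}$, the Berry–Esseen bounds cited in Sec 1 give a faster rate than (3.1). Theorem 3.2 shows that this rate cannot hold uniformly in the $f_m$. □

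The next corollary extends Kolmogorov's uniform theorem to symmetric DS.

**Corollary 3.4.** Let (2.1) hold, let $n=E\zeta$, and let the pairs $(\xi_m,f_m(\xi_m))$ be identically distributed. Then $R_N$ is within uniform distance $C\varepsilon$ of an infinitely divisible law. □

Spacings, the setting of Le Cam (1958), arise as a limiting case.

**Corollary 3.5.** Let $L_1,\dots,L_N$, $N\ge2$, be the spacings formed by $N-1$ independent uniform points in $[0,1]$. Let $\mathcal E_1,\dots,\mathcal E_N$ be independent standard exponential r.v.s. For arbitrary Borel functions $f_m$ there is a $\gamma$ such that, with an absolute $C$,

$$\rho\Big(\sum f_m(NL_m),\ \sum\big(f_m(\mathcal E_m)-\gamma(\mathcal E_m-1)\big)\Big)\le CN^{-1/3}(\ln N)^{2/3}.$$

**Theorem 3.3.** Consider a sequence of schemes which satisfy (2.1) with a common $\alpha$, and in which $\varepsilon\to0$ and $z$ is bounded.

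(a) Let the functions $f_m$, the constants $a_N$ and $\sigma_N>0$, and the law $G$ be arbitrary. Then $(R_N-a_N)/\sigma_N\Rightarrow G$ if and only if, for some $\gamma_N$,

$$\big((R_N(\gamma_N)-a_N)/\sigma_N,\ X\big)\Rightarrow G\otimes N(0,1). \tag{3.4}$$

(b) Let $ET_m^2<\infty$, and put

$$\hat\gamma=B^{-2}\sum\operatorname{cov}(T_m,\xi_m),\qquad Z_m=T_m-ET_m-\hat\gamma(\xi_m-E\xi_m).$$

Let $a_N=ER_N(\hat\gamma)$ and $\sigma_N^2=\sum EZ_m^2>0$. Then the Lévy distance between the laws of $(R_N-a_N)/\sigma_N$ and $\sum Z_m/\sigma_N$ tends to zero. Consequently, if $\max EZ_m^2/\sigma_N^2\to0$, then $(R_N-a_N)/\sigma_N\Rightarrow N(0,1)$ if and only if

$$\sigma_N^{-2}\sum E[Z_m^2;|Z_m|>y\sigma_N]\to0\quad\text{for every }y>0.$$

**Remark 3.3.** Condition (3.4) concerns a sum of independent two-dimensional vectors, so it is decided by the classical theory. Its sufficiency extends the theorems of Le Cam (1958) and Holst (1981) to summands that need not be negligible, and part (a) also supplies the converse. For the sample sum, $\varepsilon\to0$ means $nq\to\infty$. Part (b) then shows that the Lindeberg condition in Theorem 3.1 of Mohamed and Mirakhmedov (2013) is also necessary under Feller's condition. □

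## 4. Lemmas and Proofs

In Lemmas 4.1–4.4 we assume (2.1) and that $\varepsilon$ is below a sufficiently small constant depending on $\alpha$. Set

$$\Omega=\{|J|\le9k\},\qquad \tau_0=1/(8\ell).$$

Lemma 4.1(b), Lemma 4.2 with $t=0$, and Lemma 4.3 use only that $A_m$ is determined by $(\xi_m,T_m)$ and that (2.5) holds. We shall apply them to other events in the proof of Theorem 3.2.

**Lemma 4.1.**

(a) $B\ell\ge1/2$, $\ N\varepsilon^3\ge1-\varepsilon$, and $\sum_{m:\,v_m>2\ell^2}v_m\le2\varepsilon$.

(b) $\delta^2=1-\bar w\le9\varepsilon$, $\ \operatorname{Var}w\le3\varepsilon^4$, $\ P(\Omega^c)\le e^{-3k}$, and $1/2\le w\le2$ on $\Omega$.

(c) $|V_m|\le3$ on $A_m$, $\ \sum_ms_m^2\le29k$, and $E\chi^2\le27\varepsilon$.

**Proof.** (a) Let $j$ be an integer nearest to $E\xi_m$. On $\{\xi_m\ne j\}$ we have $|\xi_m-E\xi_m|\ge|\xi_m-j|/2\ge1/2$. Thus

$$b_m^2\le E(\xi_m-j)^2\le4E[(\xi_m-E\xi_m)^2;|\xi_m-E\xi_m|\ge1/2].$$

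So $B\ell<1/2$ would give $\Lambda(\ell)\ge1/4>\varepsilon$. The other two claims follow from $v_m\le\ell^2+E[X_m^2;|X_m|>\ell]$.

(b) Since $w=\operatorname{Var}(X\mid\mathcal G)$ and $Ew=\bar w$, we have $1=\bar w+\delta^2$. Further,

$$ED_m^2=E[X_m^2;A_m^c]+(1-r_m)x_m^2.$$

If $r_m>1/2$, the last term is at most $r_m\ell^2$. If $r_m\le1/2$, it equals $(E[X_m;A_m^c])^2/(1-r_m)$, which is at most $E[X_m^2;A_m^c]$. By (2.5), $\delta^2\le9\varepsilon$.

As $w_m\le\ell^2$, we have $\operatorname{Var}w\le3k\ell^4=3\varepsilon^4$, and $|w-\bar w|\le9k\ell^2=9\varepsilon$ on $\Omega$. Finally, $P(\Omega^c)\le e^{-9k}Ee^{|J|}\le e^{-9k+3(e-1)k}$.

(c) By (2.4) and (2.6),

$$\sum(1-r_m)s_m^2+\lambda^2\bar w=\sum(1-r_m)E_m(\tilde T_m-E_m\tilde T_m)^2\le2k.$$

Hence $|\lambda|\le2\sqrt k$, and $|V_m|\le2+4\ell\sqrt k\le3$ on $A_m$. It follows that $\sum s_m^2\le2k+9\sum r_m\le29k$. The choice of $\lambda$ gives $E\chi=\sum(1-r_m)\chi_m=0$. Since $|\chi_m|\le3\ell$, we get $E\chi^2\le9\ell^2\sum r_m\le27\varepsilon$. □

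**Lemma 4.2.** On $\Omega$, for $|t|\le1$,

$$\int_{\tau_0\le|\tau|\le\pi B}|\Psi(t,\tau)|\,d\tau\le Ce^{-k}.$$

The same bound holds with $Ee^{i\tau X}$ in place of $\Psi(t,\tau)$.

**Proof.** Among the indices with $v_m\le2\ell^2$, let $M_1$ consist of the $\lceil16k\rceil$ with the largest $v_m$, and let $M_2$ consist of the rest. By Lemma 4.1(a), $\sum_{M_2}v_m\ge1-36\varepsilon\ge1/2$. Put $u^2=\min_{M_1}v_m$, so that $0<u^2\le2\ell^2$. By (2.1), for $|\tau|\le\pi B$,

$$H(\tau):=\sum_{m=1}^N\big(1-|Ee^{i\tau X_m}|^2\big)\ge\alpha\sum_{M_2}v_m\min(u^{-2},\tau^2)\ge\frac\alpha2\min(u^{-2},\tau^2). \tag{4.1}$$

For a r.v. $\theta$ with an independent copy $\theta'$ we have $1-|Ee^{i\theta}|^2=E(1-\cos(\theta-\theta'))$. Also $1-\cos(x+y)\le2(1-\cos x)+2(1-\cos y)$. Therefore, for $m\notin J$,

$$1-|Ee^{i\tau X_m}|^2\le4r_m+1-|\psi_m(0,\tau)|^2\le4r_m+2t^2s_m^2+2\big(1-|\psi_m(t,\tau)|^2\big).$$

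Summing, we obtain on $\Omega$

$$\sum_{m\notin J}\big(1-|\psi_m(t,\tau)|^2\big)\ge H(\tau)/2-Ck. \tag{4.2}$$

At most $6k$ indices have $r_m>1/2$. So on $\Omega$ there are two indices $m_1,m_2\in M_1\setminus J$ with $r_m\le1/2$. For each of them, Parseval's identity and (2.1) give

$$\int_{-\pi B}^{\pi B}|\psi_m(t,\tau)|^2d\tau\le2\pi B\sum_jP\{\xi_m=j\mid A_m\}^2\le\frac{4\pi}{\alpha u}.$$

By (4.1), (4.2) and the inequality $x\le e^{-(1-x^2)/2}$,

$$|\Psi|\le|\psi_{m_1}\psi_{m_2}|\,e^{Ck}\big(e^{-\alpha\tau^2/8}+e^{-\alpha/(8u^2)}\big).$$

The integral in the lemma is therefore at most

$$e^{Ck}\Big(\int_{|\tau|\ge\tau_0}e^{-\alpha\tau^2/8}d\tau+\frac{4\pi}{\alpha u}e^{-\alpha/(8u^2)}\Big)\le Ce^{Ck-c/\ell^2}.$$

As $\ell^{-2}=k/\varepsilon$, this is at most $Ce^{-k}$. For $Ee^{i\tau X}$ use (4.1) directly, with any two indices of $M_1$. □

Now let $|t|\le1/12$ and $|\tau|\le\tau_0$. Note that $\tau_0\le\pi B$ by Lemma 4.1(a). On $A_m$ we have $|tV_m+\tau U_m|\le1/2$. Since $\cos x\le1-x^2/3$ for $|x|\le1$, symmetrization gives

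$$|\Psi(t,\tau)|\le\exp\{-(t^2s^2+2t\tau\chi+\tau^2w)/3\}. \tag{4.3}$$

We shall also use the inequality

$$|e^x-e^y|\le|x-y|\max(|e^x|,|e^y|),\qquad x,y\in\mathbb C. \tag{4.4}$$

**Lemma 4.3.** Uniformly in the integer $n$, we have $h=\varphi_w(D-z)+O(\ell)$ on $\Omega$. In particular $h\le C$ on $\Omega$. Moreover,

$$E[h;\Omega^c]\le Ce^{-k},\qquad E|h-\varphi_{\bar w}(D-z)|\le C\ell. \tag{4.5}$$

**Proof.** For $|\tau|\le\tau_0$ we have $\ln\psi_m(0,\tau)=-w_m\tau^2/2+O(\ell w_m|\tau|^3)$. By (4.3) and (4.4), on $\Omega$,

$$|\Psi(0,\tau)-e^{-w\tau^2/2}|\le C\ell|\tau|^3e^{-\tau^2/6}. \tag{4.6}$$

Together with (2.8) and Lemma 4.2, this proves the first assertion.

Let $h_0$ be the contribution of $|\tau|\le\tau_0$ to (2.8) at $t=0$, so that $|h_0|\le\tau_0$. Lemma 4.2 gives $|h-h_0|\le Ce^{-k}$ on $\Omega$. It also gives $|Eh-Eh_0|\le Ce^{-k}$, because $Ee^{i\tau D}\Psi(0,\tau)=Ee^{i\tau X}$. Hence

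$$E[h;\Omega^c]\le Ce^{-k}+\tau_0P(\Omega^c)\le Ce^{-k}.$$

Finally, $|\varphi_w-\varphi_{\bar w}|\le C|w-\bar w|$ on $\Omega$, and $E|w-\bar w|\le2\varepsilon^2$. □

Let $\Theta$ be independent of all other r.v.s, with ch.f. $(1-12|t|)_+$. Then $P\{|\Theta|>x\}\le C/x$. Define the random signed measure

$$\nu(\cdot)=B\,P\{V+\Theta\in\cdot\,,\ \zeta=n\mid\mathcal G\}-h\,P\{V+\Theta\in\cdot\mid\mathcal G\}.$$

It is the difference of two positive measures of mass $h$. So $\|\nu\|:=\sup_x|\nu((-\infty,x])|\le h$.

**Lemma 4.4.** On $\Omega$, $\ \|\nu\|\le C\big(|\chi|\,|D-z|+\chi^2+\ell\big)$.

**Proof.** Since $h\le C$ on $\Omega$, we may assume $|\chi|\le1$. Let $|t|\le1/12$, $|\tau|\le\tau_0$ and $m\notin J$. Put

$$\Gamma_m=\psi_m(t,\tau)-\psi_m(t,0)\psi_m(0,\tau),\qquad e_m=\ell\big(t^2s_m^2|\tau|+|t|s_m\sqrt{w_m}\,\tau^2\big).$$

By Taylor's formula and $|U_m|\le2\ell$,

$$\Gamma_m=E_m(e^{itV_m}-1)(e^{i\tau U_m}-1)-(\psi_m(t,0)-1)(\psi_m(0,\tau)-1)=-t\tau\chi_m+O(e_m).$$

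The Cauchy–Schwarz inequality gives $|\Gamma_m|\le|t\tau|s_m\sqrt{w_m}\le1/32$. Also $|\psi_m(t,0)-1|\le t^2s_m^2/2\le1/32$ and $|\psi_m(0,\tau)-1|\le\tau^2w_m/2\le1/32$. Hence

$$\ln\frac{\psi_m(t,\tau)}{\psi_m(t,0)\psi_m(0,\tau)}=\Gamma_m+O\big(|\Gamma_m|(t^2s_m^2+\tau^2w_m)\big)=-t\tau\chi_m+O(e_m).$$

The sum of the $e_m$ over $m\notin J$ is $O(\ell(t^2s^2|\tau|+|t|s\tau^2))$. By (4.3), both $|\Psi(t,\tau)|$ and $|\Psi(t,0)\Psi(0,\tau)|e^{|\tau|}$ are at most $Ce^{-t^2s^2/3-\tau^2/12}$. Apply (4.4), and then the bound $|e^{-t\tau\chi}-1+t\tau\chi|\le(t\tau\chi)^2e^{|\tau|}$. This gives

$$\big|\Psi(t,\tau)-(1-t\tau\chi)\Psi(t,0)\Psi(0,\tau)\big|\le C\big(t^2\tau^2\chi^2+\ell(t^2s^2|\tau|+|t|s\tau^2)\big)e^{-t^2s^2/3-\tau^2/12}. \tag{4.7}$$

The function $\tau e^{-w\tau^2/2}$ is odd, so (4.6) implies

$$\Big|\int_{|\tau|\le\tau_0}\tau e^{i\tau(D-z)}\Psi(0,\tau)\,d\tau\Big|\le C(|D-z|+\ell). \tag{4.8}$$

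By (2.8), the Fourier transform of $\nu$ is

$$\hat\nu(t)=\frac{(1-12|t|)_+}{2\pi}\int_{-\pi B}^{\pi B}e^{i\tau(D-z)}\big(\Psi(t,\tau)-\Psi(t,0)\Psi(0,\tau)\big)\,d\tau.$$

Write $K=|\chi||D-z|+\chi^2+\ell$. From (4.7), (4.8) and Lemma 4.2,

$$|\hat\nu(t)|\le C\big(|t|K+\ell(|t|s+t^2s^2)e^{-t^2s^2/3}+e^{-k}\big).$$

For any interval $I\subset[-k^2,k^2]$, inversion now gives

$$|\nu(I)|\le\frac1\pi\int_{|t|\le1/12}|\hat\nu(t)|\min(k^2,|t|^{-1})\,dt\le CK.$$

Since $s^2\le29k$, we have $h\,P\{|V+\Theta|>k^2\mid\mathcal G\}\le C\ell$. This bounds the negative part of $\nu$ outside $[-k^2,k^2]$. As $\nu(\mathbb R)=0$, the positive part there is at most $|\nu([-k^2,k^2])|+C\ell$. Hence $\|\nu\|\le CK$. □

**Lemma 4.5.** Let $R^{(j)}\Rightarrow R$ and $(T^{(j)},S^{(j)})\Rightarrow(T,S)$, and put $\rho_j=\rho(R^{(j)},T^{(j)}-\gamma_jS^{(j)})$.

(a) If $\gamma_j\to\gamma$, then $\rho(R,T-\gamma S)\le\liminf\rho_j$.

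(b) If $P\{S=0\}\le1/2$ and $\limsup\rho_j<1/4$, then the $\gamma_j$ are bounded.

**Proof.** For (a), pass to the limit at common continuity points and use right continuity. For (b), one of $P\{S>0\}$ and $P\{S<0\}$ is at least $1/4$. If $\gamma_j\to+\infty$ or $\gamma_j\to-\infty$ along a subsequence, then at least this much mass of $T^{(j)}-\gamma_jS^{(j)}$ escapes to one end of the line. The $R^{(j)}$ are tight, so $\limsup\rho_j\ge1/4$. □

**Lemma 4.6.** Every log-concave $\xi$ satisfies (2.1) and (3.2) with an absolute $\alpha$. Moreover, with $b^2=\operatorname{Var}\xi$ and absolute constants,

$$E(\xi-E\xi)^2\exp\{c|\xi-E\xi|/(1+b)\}\le Cb^2. \tag{4.9}$$

**Proof.** Let $p_j=P\{\xi=j\}$. After a shift we may assume that $p_0=\max p_j$, and we may assume $p_0<1$. Let $L=\lceil2/p_0\rceil\le3/p_0$. Monotonicity gives $p_L\le1/(L+1)\le p_0/2$, and log-concavity then gives $p_{j+L}\le p_j/2$ for $j\ge0$. Also $p_1\le\min(p_0,1-p_0)\le2p_0(1-p_0)$. The same holds to the left of zero, so

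$$p_j\le4p_0(1-p_0)\,2^{-p_0|j|/3},\qquad j\ne0.$$

It follows that

$$E\xi^2e^{p_0|\xi|/10}\le C(1-p_0)/p_0^2,\qquad Ee^{p_0|\xi|/10}\le C. \tag{4.10}$$

In particular $bp_0\le C$, which is the second half of (2.1), and $p_0|E\xi|\le C$.

Let $\xi^*=\xi-\xi'$, where $\xi'$ is an independent copy. Then $2b^2\ge P\{\xi^*\ne0\}\ge1-p_0$. Chebyshev's inequality gives $(4b+1)p_0\ge3/4$. Using the first bound for $p_0>1/2$ and the second for $p_0\le1/2$, we get $b^2\ge c(1-p_0)/p_0^2$. Also $p_0\ge c/(1+b)$. So (4.10) yields (4.9), and (3.2) follows.

It remains to bound the ch.f. For $|u|\le\pi$ and integers $M\ge1$,

$$\sum_{j=1}^M(1-\cos uj)\ge cM\min(1,M^2u^2)\ge c\sum_{j=1}^M\min(1,u^2j^2).$$

For $M|u|\le\pi$ this follows from $1-\cos x\ge2x^2/\pi^2$. For $M|u|>\pi$ it follows from $|\sum_{j=-M}^Me^{iuj}|\le\pi/|u|<M$.

Convolution preserves log-concavity, so $P\{\xi^*=j\}$ is non-increasing in $|j|$. Summation by parts gives

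$$1-|Ee^{iu\xi}|^2=E(1-\cos u\xi^*)\ge cE\min(1,u^2\xi^{*2}).$$

By (3.2), $E[\xi^{*2};|\xi^*|\le C(1+b)]\ge b^2$ for a large absolute $C$. So the right side is at least $cb^2\min(u^2,(1+b)^{-2})\ge c\min(1,b^2u^2)$. □

**Proof of Theorem 3.1.** Put $\omega=\varepsilon+|z|\sqrt\varepsilon$. We may assume that $\varepsilon$ is small. Suppose first that $g(0+)>k$, and take $\gamma$ from (2.6). It is enough to consider those $n$ for which $\omega e^{z^2/2}$ is small.

By Taylor's formula, $|\varphi_{\bar w}(D-z)-\varphi_1(z)|\le C(\delta^2+|zD|+D^2)$. Lemmas 4.1 and 4.3 then give $E|h-\varphi_1(z)|\le C\omega$. Thus $\bar h=Eh=BP\{\zeta=n\}$ satisfies

$$E|h-\bar h|\le C\omega,\qquad \bar h\ge\varphi_1(z)/2.$$

Lemmas 4.1 and 4.4, the bound (4.5) and the Cauchy–Schwarz inequality give $E\|\nu\|\le C\omega$. Since $W-V$ is $\mathcal G$-measurable, for every $x$

$$\big|BP\{W+\Theta\le x,\ \zeta=n\}-\bar hP\{W+\Theta\le x\}\big|\le E\|\nu\|+E|h-\bar h|\le C\omega.$$

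Let $F_1$ be the distribution function of $W$ given $\zeta=n$, and $F_0$ the unconditional one. Dividing by $\bar h$, we obtain

$$\rho':=\sup_x|E(F_1-F_0)(x-\Theta)|\le C\omega e^{z^2/2}. \tag{4.11}$$

Next we remove $\Theta$. Choose the absolute constant $d$ with $P\{|\Theta|\le d\}=3/4$. Let $\rho_0=\sup|F_1-F_0|$ and $Q(y)=\sup_xP\{x\le W\le x+y\}$. By monotonicity, for either choice of sign,

$$\pm E(F_1-F_0)(x\pm d-\Theta)\ge\tfrac34\big(\pm(F_1-F_0)(x)-Q(2d)\big)-\tfrac14\rho_0.$$

Hence $\rho_0\le2\rho'+2Q(2d)\le2\rho'+CQ(1)$.

The inequality of Esseen (1968) states that a sum $W$ of independent r.v.s $W_m$, with independent copies $W_m'$, satisfies

$$Q(1)\le C\Big(\sum E\min\{1,(W_m-W_m')^2\}\Big)^{-1/2}$$

with an absolute $C$. Here $W_m=\tilde T_m-\lambda X_m$. Conditioning on the $W_m'$ and using (2.3), we see that the sum is at least $g(\beta)=k$. Therefore $Q(1)\le C\varepsilon$, and (3.1) follows from (2.7) and (4.11).

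For general $f_m$, add to them independent $N(0,j^{-2})$ r.v.s. The new statistic has $g(0+)=N$, and $N>k$ by Lemma 4.1(a). So (3.1) holds for it, for all $n$, with some $\gamma_j$.

If the right side of (3.1) is at least $1/5$ for every admissible $n$, it suffices to multiply $C$ by 5. Otherwise take an $n$ for which it is smaller. Lemmas 4.1 and 4.3 give $P\{\zeta=n\}\le C/B\le1/2$. By Lemma 4.5(b) with $S=\zeta-n$, the $\gamma_j$ are bounded. By Lemma 4.5(a), any limit point $\gamma$ satisfies (3.1) for all $n$. □

**Proof of Theorem 3.2.** By the minimality of $\varepsilon$,

$$\sum E[X_m^2;|X_m|>\ell]\le\varepsilon\le\sum E[X_m^2;|X_m|\ge\ell].$$

Start from $A_m=\{|X_m|\le\ell\}$ and replace these events, one at a time, by $\{|X_m|<\ell\}$. Each replacement increases $\sum E[X_m^2;A_m^c]$ by at most $\ell^2$. So we can arrange that this sum lies in $[\varepsilon,2\varepsilon]$. Then $\sum r_m\le2k$, the relations (2.5) hold, and $\varepsilon\le\delta^2\le9\varepsilon$.

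*(i) The effect of conditioning on $\mathcal G$.* By (3.2) and Lemma 4.1(a),

$$ED^4\le3\delta^4+\sum EX_m^4\le3\delta^4+\alpha^{-1}\sum v_m(B^{-2}+v_m)\le C\varepsilon^2.$$

Also $\varphi_{\bar w}(D)=\varphi_1(0)\big(1+(\delta^2-D^2)/2\big)+O(\delta^4+D^4)$. So (4.5) with $z=0$ gives, for every $F\in\mathcal G$,

$$P(F\mid\zeta=n)=\frac{E[h;F]}{Eh}=P(F)+\tfrac12E[\delta^2-D^2;F]+O(\ell). \tag{4.12}$$

*(ii) $|D|$ is not nearly constant.* Let $\theta=E\big||D|/\delta-1\big|$ and $\phi(t)=Ee^{itD/\delta}$. Compare $D/\delta$ with its sign, taken to be $\pm1$. The mean of this sign is at most $\theta$ in absolute value, because $ED=0$. Therefore

$$|\phi(\pi/2)|\le3\theta,\qquad |\phi(\pi)|\ge1-\pi\theta.$$

If $ED_m^2\le\delta^2/4$ for all $m$, then

$$|\phi(\pi/2)|\ge\prod\Big(1-\frac{\pi^2ED_m^2}{8\delta^2}\Big)\ge e^{-2}.$$

Otherwise $v_m\ge\delta^2/4$ for some $m$. Since $|D_m-X_m|\le2\ell$ and $B\delta\ge1$, condition (2.1) gives

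$$|\phi(\pi)|\le|Ee^{i\pi X_m/\delta}|+2\pi\ell/\delta\le\sqrt{1-\alpha}+2\pi\varepsilon.$$

In both cases $\theta\ge c$. Hence, for some $c_1=c_1(\alpha)\in(0,1]$,

$$E(\delta^2-D^2)_+=\tfrac12E|\delta^2-D^2|\ge\tfrac12\theta\delta^2\ge c_1\delta^2. \tag{4.13}$$

*(iii) The statistic.* Put $a=c_1/20$. Let $T_m=f_m(\xi_m)$ equal $0$ on $A_m$, and the integer part of $(X_m-x_m)/(a\ell)$ off $A_m$. Then $T=\sum T_m$ is $\mathcal G$-measurable, and

$$|a\ell T_m-(D_m-x_m)|\le a\ell\, I\{A_m^c\}.$$

So $D'=a\ell(T-ET)$ satisfies $E(D'-D)^2\le2a^2k\ell^2\le2a^2\delta^2$. Consequently $E|D^2-D'^2|\le5a\delta^2$ and $ED'^2\le4\delta^2$.

*(iv) The case $\gamma=0$.* The event $F=\{|D'|\le\delta\}$ says that $T$ lies in an interval. By (4.13),

$$E[\delta^2-D^2;F]\ge E(\delta^2-D'^2)_+-5a\delta^2\ge(c_1-10a)\delta^2\ge c_1\varepsilon/2.$$

By (4.12), $2\rho(R_N,R_N(0))\ge c_1\varepsilon/4-C\ell$.

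*(v) The case $\gamma\ne0$.* By Chebyshev's inequality and (4.12), $P\{|D'|\le4\delta\mid\zeta=n\}\ge1/2$. On this event $T$ takes at most $1+8\delta/(a\ell)\le C/\varepsilon$ values. So $R_N$ has an atom of mass at least $c\varepsilon$.

Given $\mathcal G$, the equation $T-\gamma(\zeta-n)=x$ determines $\zeta$. By Lemma 4.3, every atom of $R_N(\gamma)$ therefore has mass at most $C/B+P(\Omega^c)\le C\ell$. Thus $2\rho(R_N,R_N(\gamma))\ge c\varepsilon-C\ell$.

Since $\ell=\varepsilon^{3/2}$, parts (iv) and (v) prove the theorem. □

**Proof of Theorem 3.3.** By Lindeberg's theorem $X\Rightarrow N(0,1)$. As $EX^2=1$, the r.v.s $X^2$ are uniformly integrable. Let $\gamma$ be given by Theorem 3.1, and put $\tilde W=(R_N(\gamma)-a_N)/\sigma_N$. The same $\gamma$ serves for all values of $\zeta$. Averaging (3.1) over the values with $|X|\le K$, and then letting $K\to\infty$, gives

$$\sup_{x,y}\big|P\{\tilde W\le x,X\le y\}-P\{\tilde W\le x\}P\{X\le y\}\big|\to0. \tag{4.14}$$

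Together with (3.1), this proves that (3.4) is necessary.

For sufficiency in (a), let $W'=(R_N(\gamma_N)-a_N)/\sigma_N$. For (b), let $W'=\sum Z_m/\sigma_N$. In both cases $W'$ is tight and $\tilde W=W'-\theta_N(X-z)$ for some constants $\theta_N$. In view of (3.1), it suffices to show that $\theta_N\to0$.

Pass to a subsequence along which $\theta_N/(1+|\theta_N|)\to\theta$ and $(W',X)\Rightarrow(W'_\infty,X_\infty)$. Relation (4.14) is invariant under increasing affine changes of $\tilde W$. Hence $(1-|\theta|)W'_\infty-\theta X_\infty$ is independent of $X_\infty$.

In case (a), the joint ch.f. of these two r.v.s is $\hat G((1-|\theta|)t)\,e^{-(\tau-\theta t)^2/2}$, where $\hat G$ is the ch.f. of $G$. It factorizes near the origin only if $\theta=0$.

In case (b), $EW'X=0$ and the products $W'X$ are uniformly integrable. So the covariance of the two r.v.s equals $-\theta$, and again $\theta=0$. The last assertion of (b) is now the classical Lindeberg–Feller theorem. □

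**Proof of Corollary 3.1.** Combine Theorems 3.1 and 3.2 with Lemma 4.6. By (4.9), $\Lambda(y)\le Ce^{-cy/\kappa}$. This is at most $y^{2/3}$ when $y$ is a large absolute multiple of $\kappa\ln(1/\kappa)$, which gives (3.3). □

**Proof of Corollary 3.2.** For Bernoulli r.v.s $|X_m|\le1/B$, so $\varepsilon\le B^{-2/3}$. For large $B$, Lemma 4.1(a) gives $\varepsilon\ge(2B)^{-2/3}$. Here $B^2=nq$, or $B^2=\sum p_m(1-p_m)$ for rejective sampling. Every non-random DS in these schemes is a shifted sample sum from the population $f_m(1)-f_m(0)$. Apply Corollary 3.1. □

**Proof of Corollary 3.3.** In (a), $\xi_m$ is Poisson with mean $np_m$ and $B^2=n$, so Corollary 3.1 applies.

In the other parts the $\xi_m$ have a common variance $b^2$. Put

$$\Lambda_1(L)=b^{-2}E[(\xi_1-E\xi_1)^2;|\xi_1-E\xi_1|>L].$$

By (2.2), $\varepsilon=(L^2/(Nb^2))^{1/3}$, where $L$ is the least solution of $\Lambda_1(L)\le(L^2/(Nb^2))^{1/3}$.

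For the Poisson law with mean 1, $\ln\Lambda_1(L)\sim-L\ln L$, so $L\asymp\ln N/\ln\ln N$. For the geometric law with mean 1, $\ln\Lambda_1(L)\sim-L\ln2$, so $L\asymp\ln N$. Corollary 3.1 gives (b) and (c).

In (d), the Lindeberg condition holds, so $\varepsilon\to0$. With $r$ moments, $\Lambda(y)$ is at most a constant times $(y\sqrt N)^{2-r}$, which gives the stated rate for $\varepsilon$. Finally, $z\sqrt N$ is bounded, so $|z|\le\sqrt\varepsilon$ for large $N$ by Lemma 4.1(a). Apply (3.1). □

**Proof of Corollary 3.4.** Here $R_N(\gamma)$ is a shifted sum of $N$ independent identically distributed r.v.s. By Le Cam's bound (Remark 3.1), it is within $CN^{-1/3}$ of an infinitely divisible law. Lemma 4.1(a) gives $N^{-1/3}\le C\varepsilon$. □

**Proof of Corollary 3.5.** We may assume that $N$ is large. Let the $f_m$ first be continuous. Take geometric $\xi_m$ with mean $n/N$, and let $n\to\infty$ with $N$ fixed. The vector $(\eta_m)$ is uniform on the compositions of $n$ into $N$ non-negative parts. Hence $(\eta_m/n)\Rightarrow(L_m)$, while $(N\xi_m/n)\Rightarrow(\mathcal E_m)$ and $\kappa\to N^{-1/2}$.

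Apply Corollary 3.1 to the functions $j\mapsto f_m(Nj/n)$, and then Lemma 4.5 with $S=\sum(\mathcal E_m-1)$. A Borel function is an almost everywhere limit of continuous ones, and $NL_m$ and $\mathcal E_m$ have densities. A second application of Lemma 4.5 completes the proof. □

## Reference

Arratia, R. and Tavaré, S. (1994). Independent process approximations for random combinatorial structures. Adv. Math. 104, 90–154.

von Bahr, B. (1972). On sampling from a finite set of independent random variables. Z. Wahrsch. Verw. Geb. 24, 279–286.

Bartlett, M. S. (1938). The characteristic function of a conditional statistic. J. London Math. Soc. 13, 62–67.

Borisov, I. and Jetpisbaev, M. (2022). Poissonization principle for a class of additive statistics. Mathematics 10, 4084.

Chen, L. H. Y. and Fang, X. (2015). On the error bound in a combinatorial central limit theorem. Bernoulli 21, 335–359.

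Diaconis, P. and Freedman, D. (1988). Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. J. Theoret. Probab. 1, 381–410.

Erdős, P. and Rényi, A. (1959). On the central limit theorem for samples from a finite population. Publ. Math. Inst. Hungar. Acad. Sci. 4, 49–61.

Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. Z. Wahrsch. Verw. Geb. 9, 290–308.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. Publ. Math. Inst. Hungar. Acad. Sci. 5, 361–374.

Hájek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. Ann. Math. Statist. 35, 1491–1523.

Holst, L. (1981). Some conditional limit theorems in exponential families. Ann. Probab. 9, 818–830.

Ibragimov, I. A. and Presman, E. L. (1973). On the rate of approach of the distributions of sums of independent random variables to accompanying distributions. Theory Probab. Appl. 18, 713–727.

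Klein, T., Lagnoux, A. and Petit, P. (2019). A conditional Berry–Esseen inequality. arXiv:1901.09911.

Kolchin, V. F. (1986). Random Mappings. Optimization Software, New York.

Kolmogorov, A. N. (1956). Two uniform limit theorems for sums of independent random variables. Theory Probab. Appl. 1, 384–394.

Kudlaev, E. M. (1984). Limiting conditional distributions for sums of random variables. Theory Probab. Appl. 29, no. 4.

Le Cam, L. (1958). Un théorème sur la division d'un intervalle par des points pris au hasard. Publ. Inst. Statist. Univ. Paris 7, 7–16.

Le Cam, L. (1965). On the distribution of sums of independent random variables. In: Bernoulli, Bayes, Laplace Anniversary Volume, Springer, 179–202.

Mirakhmedov, S. M. (2026). Asymptotic approximation for a certain class of statistics associated with generalized urn models. arXiv:2611.30478.

Mirakhmedov, S. M., Jammalamadaka, S. R. and Mohamed, I. B. (2014). On Edgeworth expansions in generalized urn models. J. Theoret. Probab. 27, 725–753.

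Mohamed, I. B. and Mirakhmedov, S. M. (2013). Approximation by normal distribution for a sample sum in sampling without replacement from a finite population. arXiv:1312.3256.

Morris, C. (1975). Central limit theorems for multinomial sums. Ann. Statist. 3, 165–188.
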